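\documentclass[aps,pre,preprint]{revtex4-1}
\usepackage{amsmath,amsthm,amsfonts,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{mydef}{Definition}
\newcommand{\x}{\mathbf{x}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\uu}{\mathbf{u}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\ep}{\varepsilon}
\newcommand{\ii}{\mathrm{i}}
\begin{document}
\title{Critical mutation rates for purely competitive evolutionary dynamics}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Veller and Rajpaul found numerically that a low mutation rate stabilizes their purely competitive dynamics for games with three types. We determine, for any number $n\geq3$ of types, the order of the mutation rate needed to make every game globally convergent. If no type wins a pairing with probability above $(1+a)/2$, this rate is of order $\min(a,na^2)$, and for $na\geq1$ it falls short of $a/(1+a)$ by an amount of order $(a^2/n)^{1/3}$. Over all games it is $1/2-\Theta(n^{-1/3})$. For three types, we prove that a dominant type makes the fixed point globally attracting at every mutation rate in $(0,2/3)$, which is false for four types. Without a dominant type, a three-type game has exactly one critical rate for local stability. If the game is cyclically symmetric, or if selection is sufficiently weak for the given payoff matrix, the bifurcation is supercritical and the fixed point is globally attracting precisely from the critical rate onwards. For the other cyclic three-type games these last two properties remain open.
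\end{abstract}
\maketitle

\section{Introduction}\label{sec:intro}

In a game of rock-paper-scissors type, selection alone often fails to bring a population to rest. Mutation, which may also be read as experimentation or error, pulls the population towards a mixed state and damps its oscillations. A basic question about such a model is how much mutation is needed before the population settles down from every initial state.

We study this question for the `purely competitive dynamics' of Veller and Rajpaul \cite{VR}, in which agents meet in pairs and only the winner of a pairing propagates its type. For three types and no mutations, they showed that a dominant type takes over whenever it is present, and that in the absence of a dominant type the mixed fixed point is unstable. With mutations their analysis was numerical. They observed a unique fixed point, which is globally attracting if there is a dominant type. Otherwise it undergoes a supercritical Hopf bifurcation at a critical mutation rate, typically a low one, above which it is globally attracting.

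Several lines of work bear on these observations. Without mutations the dynamics is a Volterra quadratic stochastic operator, a class known for its irregular trajectories \cite{Zakharevich,Ganikhodzhaev}. For one such operator on three types, under a different mutation scheme, Ganikhodjaev, Saburov and Nawi \cite{GSN} state that the thresholds for local and global stability coincide. Hopf bifurcations in continuous-time rock-paper-scissors models with mutation are studied in Refs.\ \cite{Mobilia,Toupo}.

For many types, the closest results are of two kinds. First, the dynamics is an instance of the multilinear PageRank iteration \cite{GLY}, and Fasino and Tudisco \cite{FT} determined when such an iteration is an $\ell^1$ contraction. If the largest winning probability is $(1+a)/2$, contraction requires a mutation rate above $(1-1/n)\,a/(1+a)$. Second, Abe, Sakamoto and Iwasaki \cite{Abe22} used relative entropy to prove global convergence of the continuous-time replicator-mutator equation in zero-sum games. Abe \emph{et al.}\ \cite{Abe23} extended this to a different discrete rule, with a step size restricted in terms of the initial and stationary states.

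Our main result locates the worst-case threshold below the contraction bound, with upper and lower estimates of the same order for all $n$ and $a$. Under weak selection the threshold is of order $na^2$ rather than $a$. Under the strongest selection it is $1/2-\Theta(n^{-1/3})$, so low mutation rates cannot be relied upon when there are many types. The proof uses a relative entropy evaluated when half of the mutants have been added to the population. We then return to three types. We prove the observation on dominant types in full, and the uniqueness of the critical rate for every cyclic game. Supercriticality, and global attraction from the critical rate onwards, are proved for symmetric games and for weak selection only.

Sec.\ \ref{sec:model} describes the model. Sec.\ \ref{sec:many} treats any number of types and contains the main result, Thm.\ \ref{thm:main}. Sec.\ \ref{sec:three} treats three types, and Sec.\ \ref{sec:conc} lists what remains open.

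\section{The model}\label{sec:model}
\subsection{Description of model}

An infinite population has $n\geq3$ types, and its state $\x$ lies in the unit simplex $\Delta^n\subset\mathbb{R}^n$. Given positive payoffs $U_{ij}$ and a selection parameter $\theta\in(0,\infty]$, type $i$ wins against type $j$ with probability $(1+a_{ij})/2$, where
\begin{equation}\label{eq:aij}
a_{ij}=\frac{U_{ij}^\theta-U_{ji}^\theta}{U_{ij}^\theta+U_{ji}^\theta}.
\end{equation}
We identify the game with the skew-symmetric matrix $\A=(a_{ij})$, and allow any such matrix with entries in $[-1,1]$. Those with entries in $(-1,1)$ all arise with $\theta=1$, the value used in Ref.\ \cite{VR}. For $a\in(0,1]$, the game has \emph{strength at most $a$} if $|a_{ij}|\leq a$ for all $i,j$.

Each offspring mutates with probability $\mu$ to one of the other types, chosen uniformly. We assume throughout that $0<\mu<(n-1)/n$, and put
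\[
\ep=\frac{\mu}{n-1},\qquad c=1-n\ep,\qquad \tau=\frac{\ep}{c}.
\]
The state in the next period is $T(\x)$, where
\begin{equation}\label{eq:T}
T_i(\x)=x_ig_i(\x)+\ep,\qquad g_i(\x)=c\,[1+(\A\x)_i]\geq cx_i .
\end{equation}

\begin{mydef}
A fixed point is \emph{globally attracting} if every trajectory in $\Delta^n$ converges to it.
\end{mydef}

\subsection{Elementary properties}

Since $T$ is quadratic, $T(\x)-T(\x')=DT(\mathbf m)(\x-\x')$, where $\mathbf m$ is the midpoint of $\x$ and $\x'$. If $\z\neq\mathbf0$ vanishes outside the support of $\mathbf m$, skew-symmetry gives
\[
\sum_{m_i>0} \frac{z_i\,(DT(\mathbf m)\z)_i}{m_i}=\sum_{m_i>0}\frac{g_i(\mathbf m)z_i^2}{m_i}>0 .
\]
Thus $T$ is injective, as is known for Volterra operators \cite{Ganikhodzhaev}, and its Jacobian determinant is positive in the interior of $\Delta^n$.

The compact set $\Omega=\bigcap_{t\geq0}T^t(\Delta^n)$ contains the limit points of all trajectories and satisfies $T(\Omega)=\Omega$. By \eqref{eq:T}, $x_i>\ep$ on $\Omega$.

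\begin{lem}\label{lem:lyap}
Let $\p$ be a fixed point, and let $W$ be continuous on $\Omega$ with its unique minimum at $\p$. If $W\circ T<W$ on $\Omega\setminus\{\p\}$, then $\p$ is globally attracting.
\end{lem}
\begin{proof}
The maximum of $W$ on $\Omega$ is attained at $T(\x)$ for some $\x\in\Omega$. This forces $\x=\p$, so $\Omega=\{\p\}$.
\end{proof}

\section{The case of any number of types}\label{sec:many}
\subsection{Existence of fixed points}

The fixed points of $T$ are the rest points of a zero-sum replicator-mutator equation, for which the following fact is essentially known \cite{Abe22}.

\begin{thm}\label{thm:unique}
The map $T$ has exactly one fixed point $\p\in\Delta^n$, and it is interior.
\end{thm}
\begin{proof}
Brouwer's theorem gives existence. Every fixed point is interior and satisfies
\begin{equation}\label{eq:fixed}
(\A\p)_i=\tau\,(n-1/p_i).
\end{equation}
If $\x=\p+\z$ is also fixed, then $0=\z\cdot\A\z=\tau\sum_i z_i^2/(p_ix_i)$.
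\end{proof}

\subsection{Stability}

Put $r_i=\ep/p_i$ and $s_i=1-r_i=g_i(\p)$, both in $(0,1)$. For $\x\in\Omega$ define
\[
\z=\x-\p,\quad \mathbf w=c\A\z,\quad \xi_i=r_i-\frac{\ep}{x_i},\quad
d_i=\frac{r_iz_i^2}{p_ix_i},\quad D=\sum_ip_id_i .
\]
Then $g_i(\x)=s_i+w_i$, $\xi_i^2=(\ep/x_i)d_i\leq d_i$ and $D=\sum_iz_i\xi_i$. For $h\in[0,1]$ let
\[
W_h(\x)=\sum_i(p_i-h\ep)\log\frac{p_i-h\ep}{x_i-h\ep}.
\]
By Gibbs' inequality, $W_h$ has its unique minimum at $\p$. The function $W_0$ and the dissipation $D$ are those of Refs.\ \cite{Abe22,Abe23}. Write $\psi(t)=t-\log(1+t)\geq0$.

\begin{lem}\label{lem:entropy}
With $\sigma_i=1-hr_i$, we have on $\Omega$
\begin{equation}\label{eq:entropy}
W_h\circ T-W_h=-D+\sum_ip_i\sigma_i\left[\psi\!\left(\frac{w_i-(1-h)\xi_i}{\sigma_i}\right)-\psi\!\left(\frac{h\xi_i}{\sigma_i}\right)\right].
\end{equation}
Moreover, $\max_\Omega|\xi_i|\leq\max_\Omega|w_i|$ for each $i$.
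\end{lem}
\begin{proof}
We have $T_i-x_i=x_i(w_i-\xi_i)$. These increments sum to zero, and $\z\cdot\mathbf w=0$, so $\sum_ip_i(w_i-\xi_i)=D$. Now \eqref{eq:entropy} follows from
\[
p_i-h\ep=p_i\sigma_i,\quad x_i-h\ep=x_i(\sigma_i+h\xi_i),\quad T_i-h\ep=x_i[\sigma_i+w_i-(1-h)\xi_i].
\]
Next, let $\x'=T(\x)$ maximize the $i$th coordinate, and hence $\xi_i$, on $\Omega$, with $\x\in\Omega$. Then $x_i'\leq x_i'g_i(\x)+\ep$, which says that $\xi_i(\x')\leq w_i(\x)$. At a minimum the inequality is reversed.
\end{proof}

The choice $h=1$ gives an explicit criterion, useful when selection is weak.

\begin{thm}\label{thm:simple}
If the game has strength at most $a<1$ and $\tau>a^2/[8(1-a)]$, then $\p$ is globally attracting.
\end{thm}
\begin{proof}
Both $s_i$ and $s_i+w_i$ are at least $c(1-a)$, so
\[
s_i\psi(w_i/s_i)=\int_0^1\frac{t\,w_i^2\,dt}{s_i+tw_i}\leq\frac{w_i^2}{2c(1-a)}.
\]
By the Cauchy--Schwarz inequality, $w_i^2\leq(c^2D/\ep)\sum_ja_{ij}^2p_jx_j$. Also $\sum_ip_ia_{ij}^2p_j\leq a^2p_j(1-p_j)\leq a^2/4$. Hence $W_1\circ T-W_1\leq-D+a^2D/[8\tau(1-a)]$, and Lemma \ref{lem:lyap} applies.
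\end{proof}

We come to the main result. Define
\[
\eta=c(1+a)-1,\qquad \Lambda=\frac{\eta^3}{c\,a\,\ep}.
\]
The contraction criterion of Ref.\ \cite{FT} covers $\eta<0$. The next theorem shows that the worst case is governed by the single number $\Lambda$.

\begin{thm}\label{thm:main}
There is an absolute constant $\Lambda_0>0$ such that, for all $n\geq3$ and $a\in(0,1]$:
\begin{itemize}
\item[(a)] if $\Lambda\leq\Lambda_0$, then every $n$-type game of strength at most $a$ has a globally attracting fixed point;
\item[(b)] if $\Lambda\geq18$, then there is an $n$-type game of strength at most $a$ in which no trajectory converges unless it starts with $x_1=x_2=x_3$.
\end{itemize}
\end{thm}

\begin{proof}
(a) \emph{Step 1: the size of $\Omega$.} Write $T(\x)=c[(1-a)\x+aV(\x)]+\ep\mathbf1$, where $V(\x)$ is the distribution of the winner of a pair drawn from $\x$ in the game $\A/a$. If two states are at total variation distance $\rho$, pairs drawn from them can be coupled to agree with probability at least $(1-\rho)^2$. Their images under $T$ are therefore at distance at most $c\rho[1+a(1-\rho)]$, which is increasing in $\rho\in[0,1]$. Since $T(\Omega)=\Omega$, the diameter $\rho$ of $\Omega$ is either zero or satisfies $ca\rho\leq\eta$. This settles the case $\eta\leq0$.

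Suppose that $\eta>0$. Using Lemma \ref{lem:entropy}, we have on $\Omega$
\begin{equation}\label{eq:small}
\tfrac12\|\z\|_1\leq\frac{\eta}{ca},\qquad |w_i|\leq2\eta,\qquad|\xi_i|\leq2\eta .
\end{equation}
Note that $\eta^3\leq\Lambda\leq\Lambda_0$, so $\eta$ is as small as we please.

\emph{Step 2: a weighted bound on $\mathbf w$.} Put $b_{ij}=c(a+a_{ij})\in[0,2ca]$. Then
\begin{equation}\label{eq:b}
w_i=\sum_jb_{ij}z_j,\qquad \sum_ip_ib_{ij}=r_j+\eta,\qquad\sum_jb_{ij}x_j\leq g_i(\x).
\end{equation}
The weakly damped types, $B=\{j:r_j\leq24\eta\}$, have small total mass $p(B)$. Indeed,
\[
25\eta\,p(B)\geq\sum_{j\in B}p_j(r_j+\eta)\geq\sum_{i,j\in B}p_ib_{ij}p_j=ca\,p(B)^2 .
\]
Thus $p(B)\leq25\eta/(ca)$, and $x(B)\leq26\eta/(ca)$ by \eqref{eq:small}. For $j\in B$ we have $1/r_j\leq p(B)/\ep$, and so
\begin{equation}\label{eq:sum}
ca\eta\sum_j\frac{x_j}{r_j}\leq\frac1{24}+650\Lambda .
\end{equation}
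With $t_j=1+\eta/r_j$, the Cauchy--Schwarz inequality gives
\[
w_i^2\leq\Big(\sum_jb_{ij}x_jt_j\Big)\Big(\sum_j\frac{b_{ij}z_j^2}{x_jt_j}\Big).
\]
By \eqref{eq:small}--\eqref{eq:sum}, the first factor is at most $s_i+2\eta+\frac1{12}+1300\Lambda$. This is at most $s_i+\frac16$ if $\Lambda_0$ is small. Dividing by $s_i+\frac16$ and summing with weights $p_i$, we obtain
\begin{equation}\label{eq:key}
\sum_i\frac{p_iw_i^2}{s_i+1/6}\leq\sum_j\frac{(r_j+\eta)z_j^2}{x_jt_j}=D .
\end{equation}

\emph{Step 3: decrease of $W_{1/2}$.} Take $h=\frac12$, so that $\sigma_i=(1+s_i)/2\geq\frac12$. By \eqref{eq:small} and Taylor's theorem, the coefficient of $p_i$ in the sum in \eqref{eq:entropy} is
\[
\frac{w_i^2-w_i\xi_i}{1+s_i}+O(\eta)\,(w_i^2+d_i).
\]
Here and below in this step the implied constants are absolute. Since $\xi_i^2=(r_i-\xi_i)d_i\leq(r_i+2\eta)d_i$,
\[
\frac{|w_i\xi_i|}{1+s_i}\leq\frac{d_i}4+\frac{(r_i+2\eta)w_i^2}{(1+s_i)^2}.
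\]
As $r_i+s_i=1$, the coefficient is at most $d_i/4+2w_i^2/(1+s_i)^2+O(\eta)(w_i^2+d_i)$. Finally $(1+s)^2\geq3(s+\frac16)$ for all $s$, so \eqref{eq:key} yields
\[
W_{1/2}\circ T-W_{1/2}\leq\left[-1+\tfrac14+\tfrac23+O(\eta)\right]D .
\]
For small $\Lambda_0$ the bracket is negative, and Lemma \ref{lem:lyap} applies.

(b) Let $a_{12}=a_{23}=a_{31}=a$, and let $a_{ij}=a$ whenever $i\leq3<j$. The entries among the other types are arbitrary. For $j=1,2,3$ write $3x_j=M+2\operatorname{Re}(\zeta e^{2\pi\ii j/3})$, where $M=x_1+x_2+x_3$ and $\zeta\in\mathbb C$. With $k=a/\sqrt3$, substitution in \eqref{eq:T} gives
\begin{equation}\label{eq:zeta}
\begin{aligned}
M&\mapsto cM[1+a(1-M)]+3\ep,\\
\zeta&\mapsto c\,[1+a(1-M)+\ii kM]\,\zeta-\ii ck\,\bar\zeta^{\,2}.
\end{aligned}
\end{equation}
The map $T$ commutes with the cyclic permutation of types $1,2,3$. By uniqueness, $\zeta=0$ at $\p$. By injectivity, a trajectory that starts with $\zeta\neq0$ never reaches $\zeta=0$.

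At $\p$ we have $caM^2=\eta M+3\ep$, so $M>\eta/(ca)$ and $(ca)^2M^3>\Lambda\ep\geq18\ep$. The coefficient of $\zeta$ in \eqref{eq:zeta} therefore has squared modulus
\[
(1-3\ep/M)^2+(caM)^2/3>1 .
\]
Near $\p$, then, $|\zeta|$ grows by at least a fixed factor above $1$ in each period. A trajectory with $\zeta\neq0$ cannot converge to $\p$, which is the only possible limit.
\end{proof}

Let $\mu_n(a)$ be the supremum of the mutation rates at which some $n$-type game of strength at most $a$ has no globally attracting fixed point. In the next statement, $\asymp$ denotes equality up to absolute constant factors.

\begin{cor}\label{cor:rate}
For all $n\geq3$ and $a\in(0,1]$ we have $\mu_n(a)\asymp\min(a,na^2)$. If $na\geq1$, then also
\[
\frac{a}{1+a}-\mu_n(a)\asymp\left(\frac{a^2}{n}\right)^{1/3}.
\]
\end{cor}
\begin{proof}
Put $m=n\ep\asymp\mu$. Then $\eta=a-(1+a)m$ and $\Lambda=n\eta^3/[am(1-m)]$. This decreases from $\infty$ to $0$ on $0<m\leq a/(1+a)$ and is negative afterwards. By Thm.\ \ref{thm:main}, $\Lambda_0\leq\Lambda\leq18$ at $\mu=\mu_n(a)$, so $n\eta^3\asymp am$ there. Both $\eta$ and $m$ are at most $a$, and either $\eta\geq a/2$ or $m\geq a/4$. This gives the first claim. If $na\geq1$, then $m\asymp a$ and $\eta\asymp(a^2/n)^{1/3}$. The difference in the second claim is $\eta/(1+a)+m/n$, and $m/n\leq(a^2/n)^{1/3}$.
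\end{proof}

For fixed $n$ and $a\to0$ the constants are explicit. Thms.\ \ref{thm:simple} and \ref{thm:main}(b) place $\mu_n(a)/[(n-1)a^2]$ between $\frac1{18}-o(1)$ and $\frac18+o(1)$.

\section{The case of three types}\label{sec:three}

From now on $n=3$, and indices are read modulo $3$. Call type $i$ \emph{dominant} if $a_{ij}\geq0$ for all $j$; ties are allowed. If no type is dominant, we may label the types so that $a_{12},a_{23},a_{31}>0$, and we call the game \emph{cyclic}.

\subsection{The case of a dominant type}

\begin{thm}\label{thm:dominant}
If a three-type game has a dominant type, then $\p$ is globally attracting for every $\mu\in(0,2/3)$.
\end{thm}

The proof has two cases. The first uses the classical argument for planar competitive maps \cite{deMottoni}. The second is a small-gain argument of the kind familiar for negative feedback loops \cite{Angeli}, and the work lies in excluding 2-cycles of the loop map.

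\begin{proof}
Label the types so that $\alpha=a_{12}$, $\beta=a_{13}$ and $\gamma=a_{23}$ are nonnegative.

\emph{Case 1: $\beta\geq\min(\alpha,\gamma)$.} In coordinates $(x_i,x_j)$, with $x_k$ eliminated,
\[
\frac{\partial T_i}{\partial x_i}=g_i-ca_{ik}x_i\geq0,\qquad\frac{\partial T_i}{\partial x_j}=cx_i(a_{ij}-a_{ik}).
\]
Use $(x_1,x_2)$ if $\beta\geq\alpha$, and $(x_1,x_3)$ otherwise. Both off-diagonal entries of $DT$ are then nonpositive. In the interior $\det DT>0$, so $DT^{-1}$ has nonnegative entries.

Each increment of a trajectory is the image of the preceding one under $DT$ at a midpoint. If an increment lies in the closed second or fourth quadrant, all later ones lie in the same quadrant. Otherwise all lie in the open first or third quadrant, and the sign of $DT^{-1}$ prevents a switch between the two. So both coordinates are eventually monotone, and the trajectory converges to $\p$.

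\emph{Case 2: $\beta<\min(\alpha,\gamma)$.} Since $T_1\geq cx_1+\ep$ and $T_3\leq cx_3+\ep$, we have $x_3\leq\frac13\leq x_1$ on $\Omega$. Write $T_i-x_i=cx_iE_i(x_i,x_{i-1})$, where
\begin{align*}
E_1&=\tau/x_1-3\tau+\alpha(1-x_1)-(\alpha-\beta)x_3,\\
E_2&=\tau/x_2-3\tau+\gamma(1-x_2)-(\alpha+\gamma)x_1,\\
E_3&=\tau/x_3-3\tau-\beta(1-x_3)-(\gamma-\beta)x_2 .
\end{align*}
In their first arguments, $E_1$ and $E_2$ are decreasing and $E_3$ is convex. Checking signs at $0^+$, $\frac13$, $\frac23$ and $1$ shows that $E_i$ has the sign of $\phi_i(x_{i-1})-x_i$ for $0<x_i\leq1$, where
\[
\phi_1:[0,\tfrac13]\to[\tfrac13,1],\qquad\phi_2:[\tfrac13,1]\to(0,\tfrac23],\qquad\phi_3:[0,\tfrac23]\to(0,\tfrac13]
\]
are continuous and strictly decreasing.

On $\Omega$, no coordinate overshoots its target $\phi_i$. Indeed, $T_i-\phi_i=q_i(x_i-\phi_i)$, with
\[
q_1=g_1-c\alpha\phi_1\geq0,\qquad q_2=g_2-c\gamma\phi_2,\qquad q_3=g_3+c\beta\phi_3\geq0 .
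\]
If $q_2<0$, then $\phi_2>g_2/c\geq x_2+x_3$, so $T_2>\phi_2>x_2+x_3$. This is impossible, since then $g_2<1$, while $\ep<x_3$. Thus $T_i$ lies between $x_i$ and $\phi_i$, and equals $x_i$ only if $x_i=\phi_i$.

Let $I_i$ be the smallest interval containing the values of $x_i$ on $\Omega$. Applying the last observation at the predecessors of the extreme points gives $I_i\subseteq\phi_i(I_{i-1})$. With $\Phi=\phi_3\circ\phi_2\circ\phi_1$, it follows that
\[
I_3\subseteq\bigcap_{t\geq0}\Phi^t([0,\tfrac13])=:[l_3,L_3].
\]
If $l_3=L_3$, then $\Omega$ is a point and we are done.

Suppose that $l_3<L_3$. The decreasing map $\Phi$ exchanges these endpoints. Put $L_1=\phi_1(l_3)$, $l_1=\phi_1(L_3)$, $l_2=\phi_2(L_1)$ and $L_2=\phi_2(l_1)$, so that $E_i(l_i,L_{i-1})=E_i(L_i,l_{i-1})=0$ for each $i$. Subtracting these equations in pairs, multiplying the results and cancelling the gaps $L_i-l_i>0$, we find
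\[
\Big(\alpha+\frac{\tau}{l_1L_1}\Big)\Big(\gamma+\frac{\tau}{l_2L_2}\Big)\Big(\frac{\tau}{l_3L_3}-\beta\Big)=(\alpha-\beta)(\alpha+\gamma)(\gamma-\beta).
\]
Consequently
\begin{equation}\label{eq:loop}
P_1P_2<(\alpha+\gamma)(\gamma-\beta),\quad\text{where}\quad P_1=\frac{\tau}{l_2L_3},\quad P_2=\frac{\tau/l_3-\beta L_3}{L_2}.
\end{equation}
From $E_3(l_3,L_2)=0$ we get
\[
(1-l_3)P_2\geq\frac{\tau/l_3-\tau-\beta/3}{L_2}\geq\gamma-\beta .
\]
To contradict \eqref{eq:loop}, it remains to show that $P_1\geq(\alpha+\gamma)(1-l_3)$. From $E_3(L_3,l_2)=0$ and $l_2\leq1-L_3$ we get $P_1\geq\gamma+3\tau/l_2$, which suffices if $l_2\leq3\tau/\alpha$. If $l_2>3\tau/\alpha$, we use $E_2(l_2,L_1)=0$ and then $E_1(L_1,l_3)=0$:
\begin{align*}
P_1\geq\gamma+\tau/l_2&=3\tau+\gamma l_2+(\alpha+\gamma)L_1\\
&\geq(\alpha+\gamma)(L_1+3\tau/\alpha)\geq(\alpha+\gamma)(1-l_3).\qedhere
\end{align*}
\end{proof}

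The theorem fails for four types. Let $a_{12}=a_{23}=a_{31}=a$, and let type $4$ tie with the others. The fixed point is uniform, with eigenvalues $c$ and $c(1\pm\ii\sqrt3a/4)$, so it is a hyperbolic saddle for small $\mu$. It remains one when type $4$ is given a sufficiently small advantage over every other type. As $T$ is a local diffeomorphism in the interior, the trajectories converging to this saddle then start in a set of measure zero.

\subsection{The case of no dominant type}

For a cyclic game put
\begin{gather*}
\Sigma=a_{12}+a_{23}+a_{31},\qquad\Pi=p_1p_2p_3,\qquad\delta=c\Sigma\Pi,\\
Q=\sum_ip_i^2,\qquad S=\sum_i\frac1{p_i},\qquad K=\Pi(S-3)=\sum_{i\neq j}p_i^2p_j .
\end{gather*}
The vector $\p^0=(a_{23},a_{31},a_{12})/\Sigma$ satisfies $\A\p^0=\mathbf0$. Hence \eqref{eq:fixed} gives $\sum_ip_i^0/p_i=3$, and
\begin{equation}\label{eq:plower}
p_i\geq p_i^0/3 .
\end{equation}

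We use the variables $y_i=x_i/p_i$ and $u_i=y_i-1$, for which $\sum_ip_iu_i=0$. For tangent vectors $\z$ and $\z'$, both $c\,\z'\cdot\A\z$ and $\delta\sum_iu_i'(u_{i+1}-u_{i-1})$ equal $c\Sigma(z_1'z_2-z_2'z_1)$. Also $\p\cdot\mathbf w=\ep\sum_ju_j$, by \eqref{eq:fixed}. Therefore
\begin{equation}\label{eq:w3}
p_iw_i=\delta(u_{i+1}-u_{i-1})+\ep p_i\sum_ju_j ,
\end{equation}
and the dynamics takes the form
\begin{equation}\label{eq:XY}
T=\mathrm{id}+\delta X+\ep Y,\qquad X_i=y_i(y_{i+1}-y_{i-1}),\qquad Y_i=x_i\sum_ju_j-u_i .
\end{equation}

\begin{thm}\label{thm:local}
Every cyclic game has a critical rate $\mu^*>0$ such that $\p$ is a repeller for $\mu<\mu^*$ and linearly stable for $\mu>\mu^*$. At $\mu^*$, two non-real eigenvalues with positive real part cross the unit circle transversally. Moreover,
\[
\mu^*\leq\tfrac23\left[1-(1+\Sigma^2/27)^{-1/2}\right]\leq(2-\sqrt3)/3 .
\]
\end{thm}
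\begin{proof}
Give the tangent plane the norm $\|\uu\|^2=\sum_ip_iu_i^2$. Since
\begin{equation}\label{eq:rot}
\sum_i(u_{i+1}-u_{i-1})^2/p_i=\|\uu\|^2/\Pi,
\end{equation}
the linear part of $X$ is a quarter turn multiplied by $\Pi^{-1/2}$. The linear part of $-\ep Y$ is the compression of $\operatorname{diag}(r_i)$ to the plane. It is symmetric, with eigenvalues in $(0,1)$, trace $\ep(S-3)$ and determinant $\sum_ip_ir_{i+1}r_{i-1}=\ep^2Q/\Pi$. So $J=DT(\p)$ has positive trace, and any real eigenvalue of $J$ lies in $(0,1)$. With $\Gamma=\delta/\ep$ and $N=\Gamma^2+Q$,
\begin{equation}\label{eq:det}
\det J=1-\ep(S-3)+\frac{\ep^2Q+\delta^2}{\Pi}=1-\frac{\ep F}{\Pi},\qquad F=K-\ep N .
\end{equation}
By \eqref{eq:plower}, $\det J>1$ for small $\mu$. Since $S\geq9$, we also have $\det J\leq(\frac12\operatorname{tr}J)^2+\delta^2/\Pi\leq c^2(1+\Sigma^2/27)$. It therefore suffices to show that $\partial F>0$ whenever $F=0$, where $\partial=\tau\,d/d\tau$. Here $\p$ is smooth in $\tau$, because $1$ is not an eigenvalue of $J$.

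Suppose that $F=0$, and put $V=3Q-1=\sum_{i<j}(p_i-p_j)^2$. Then $S-9=\sum_{i<j}(p_i-p_j)^2/(p_ip_j)\geq4V$, so
\[
\Gamma+\frac Q\Gamma=\frac{S-3}{c\Sigma}\geq2+\tfrac43V .
\]
The determinant of the compression is at most half its trace, which gives $Q\leq N/2$, that is, $\Gamma^2\geq Q$. Hence $Q/\Gamma\leq1$ and $\Gamma\geq1$. It follows that
\begin{equation}\label{eq:Gamma}
\Gamma\geq2+\tfrac43V-Q=\tfrac53+V .
\end{equation}

Let $\nu_i=\partial\log p_i$. Differentiating \eqref{eq:fixed} and using \eqref{eq:w3} gives
\[
\Gamma(\nu_{i+1}-\nu_{i-1})+p_i\sum_j\nu_j=3p_i-1+\nu_i,\qquad\sum_ip_i\nu_i=0 .
\]
The solution is $\nu_i=[Q-p_i-\Gamma(p_{i+1}-p_{i-1})]/N$. Thus $\partial\log\Pi=V/N$ and $\partial\log\Gamma=V/N-1$. Since $Q^2\leq\sum_ip_i^3$, we have $\partial Q=2\sum_ip_i^2\nu_i\leq2\Gamma K/N=2\ep\Gamma$. Now use $K=(1-Q)/2-3\Pi\geq6\Pi$ and $\partial\ep=c\ep$:
\begin{align*}
\frac{\partial F}{\ep}&=-\Big(\frac12+\ep\Big)\frac{\partial Q}{\ep}-\frac{3\Pi V}{K}-cN+2\Gamma^2\Big(1-\frac VN\Big)\\
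&\geq\Gamma^2-\Gamma-Q-\tfrac52V+\ep(3N-2\Gamma).
\end{align*}
By \eqref{eq:Gamma}, this is at least $\frac79-\frac12V+V^2>0$.
\end{proof}

Below $\mu^*$ no trajectory other than the constant one converges, since $\p$ is a repeller and $T$ is injective. The last theorem gives two classes of games in which $\mu^*$ is also the exact threshold for global attraction.

\begin{thm}\label{thm:global}
For each $R\geq1$ there is $a_0(R)>0$ with the following property. Suppose that either
\begin{itemize}
\item[(a)] $a_{12}=a_{23}=a_{31}=a$, with any $a\in(0,1]$; or
\item[(b)] $a_{12},a_{23},a_{31}\in[a/R,a]$, with $0<a\leq a_0(R)$.
\end{itemize}
Then $\p$ is globally attracting if, and only if, $\mu\geq\mu^*$. The Hopf (Neimark--Sacker) bifurcation at $\mu^*$ is supercritical.
\end{thm}

By \eqref{eq:aij}, case (b) covers every payoff matrix without a dominant type once $\theta$ is sufficiently small.

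\begin{proof}
Let $\mu\geq\mu^*$. In each case we construct a function $W$ as in Lemma \ref{lem:lyap}.

(a) Define $\vartheta\in(0,\pi/6]$ by $\tan\vartheta=a/\sqrt3$. By \eqref{eq:zeta} with $M=1$, the dynamics is
\[
\zeta\mapsto\frac{c}{\cos\vartheta}f(\zeta),\qquad f(\zeta)=e^{\ii\vartheta}\zeta-\ii\sin\vartheta\,\bar\zeta^{\,2},
\]
and $\mu\geq\mu^*$ means $c\leq\cos\vartheta$. The simplex lies in the unit disc and is preserved by the mutation-free map $f/\cos\vartheta$. Hence $|f(\zeta)|$ and $|\zeta|$ are at most $\cos\vartheta$ on $\Omega$. Put
\[
W=|\zeta|^2-b\operatorname{Re}(e^{-\ii\vartheta/2}\zeta^3),\qquad b=\frac{\sin\vartheta}{\sin(3\vartheta/2)}=\frac{2\cos(\vartheta/2)}{1+2\cos\vartheta}.
\]
Since $3b\cos\vartheta<2$, $W$ increases strictly along rays in the disc $|\zeta|\leq\cos\vartheta$. It is therefore enough to show that $W\circ f<W$ there for $\zeta\neq0$.

The constant $b$ is chosen so that the cubic terms of $W\circ f-W$ cancel. With $\rho=|\zeta|$ and $\varphi=3\arg\zeta-\vartheta/2$, reduced to $[-\pi,\pi]$, expansion gives
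\[
W\circ f-W=\rho^4\sin^2\vartheta\left\{-2+b\rho\left[3\cos\varphi-\rho\sin\vartheta\,\sin(2\varphi+\tfrac32\vartheta)\right]\right\}.
\]
The square bracket is at most $3$. This is clear for $|\varphi|\geq\pi/3$, and for $-3\vartheta/4\leq\varphi\leq\pi/3$ the last sine is nonnegative. In the remaining range the second term contributes at most
\[
\vartheta(2|\varphi|-\tfrac32\vartheta)\leq\tfrac23\varphi^2\leq3(1-\cos\varphi).
\]
Hence $W\circ f-W\leq-(2-3b\cos\vartheta)\rho^4\sin^2\vartheta$.

(b) Constants may now depend on $R$. By \eqref{eq:plower}, $p_i\geq1/(9R)$. By Thm.\ \ref{thm:simple} we may assume $\tau\leq a^2/[8(1-a)]$; this range includes $\mu^*$. Then $\delta$ is of order $a$, and $\ep=b\delta^2$ with $b=O(1)$. Also $F\geq0$ in \eqref{eq:det} gives $b\geq1/K$. We treat $\p$, $b$ and $\delta$ in \eqref{eq:XY} as independent parameters, the first two in a compact set.

\emph{Step 1: $\Omega$ stays away from the boundary.} Put $\mathcal D=D/\ep=\sum_iu_i^2/y_i$, and note that $W_0\leq\mathcal D$. By Lemma \ref{lem:entropy}, $W_0\circ T-W_0=-\ep\mathcal D+O(\delta^2)$ on $\Omega$. At the predecessor of a maximum point of $W_0$ this forces $\mathcal D=O(1)$, so $\max_\Omega W_0=O(1)$. Thus $\Omega$ lies in a fixed compact convex subset of the interior, on which the estimates below are uniform.

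\emph{Step 2: averaging along $X$.} Write $f\sim f'$ if $f-f'=XG$ for some $G$ that is smooth in $(\x,\p)$ on the interior. Since $X(x_1-p_1\log x_1)=u_1(u_2-u_3)$, and cyclically, the three products $u_iu_j$ with $i\neq j$ are equivalent. With $\sum_ip_iu_i=0$ this gives $p_iu_i^2\sim-(1-p_i)u_1u_2$, and hence
\begin{equation}\label{eq:av1}
\frac{\|\uu\|^2}{2\Pi}\sim\frac1K\sum_iu_i^2=\frac1K\Big(\mathcal D+\sum_i\frac{u_i^3}{y_i}\Big).
\end{equation}

To treat the cubic terms, drop the subscript $1$ from $x_1,y_1,u_1,p_1$, and put $v=(y_2-y_3)/(1-x)$. Then
\[
Xx=y(1-x)v,\qquad Xv=-u\,\frac{(1+p_3v)(1-p_2v)}{(1-p)p_2p_3}.
\]
The two factors in the numerator are $(1-p)y_2/(1-x)$ and $(1-p)y_3/(1-x)$, so they are positive. Taking for $G$ a function of $x$ alone or of $v$ alone, we see that $f(x)v\sim0$ and $uf(v)\sim0$ for every smooth $f$. Now let $\chi=u^2/y$, so that $y\,d\chi/dy=2u-\chi$. We have
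\[
X(\chi v)=\frac{(1-x)(2u-\chi)}{p}\,v^2-u\chi\,\frac{1+(p_3-p_2)v-p_2p_3v^2}{(1-p)p_2p_3}.
\]
Use $(1-x)u=(1-p)u-py\chi$, and discard the constant multiples of $uv^2$ and $u\chi v$. What remains is
\[
\frac{u^3}{y}\sim-Z_1,\qquad Z_1=\frac{p_2p_3}{p}(1-px)\frac{u^2v^2}{y}.
\]
Define $Z_2$ and $Z_3$ cyclically, and let $Z=Z_1+Z_2+Z_3$. The three products $u_i(u_{i+1}-u_{i-1})$ have no common zero on the plane $\sum_ip_iu_i=0$ except the origin. So $Z\geq C^{-1}\|\uu\|^4$ for some constant $C$.

By \eqref{eq:av1} there is a smooth $G$, with $G(\p)=0$, such that
\[
XG+\frac{\|\uu\|^2}{2\Pi}=\frac{\mathcal D-Z}{K}.
\]
The linear part of $X$ is invertible, so $G=O(\|\uu\|^2)$. Further, $XW_0=0$ and $YW_0=-\mathcal D$, and by \eqref{eq:rot} the Hessian of $W_0$ evaluated on $X$ is $\|\uu\|^2/\Pi$. By Taylor's theorem, the change of $W_0+\delta G$ under $T$ is
\[
\delta^2\left[(1/K-b)\mathcal D-Z/K+\delta\mathcal E\right],
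\]
where $\mathcal E$ is smooth in $(\x,\p,b,\delta)$ and is $O(\|\uu\|^2)$.

\emph{Step 3: removing the low-order error.} Let $\mathcal P$ be the space of polynomials on the tangent plane with terms of degrees two and three only. Consider the linear map $\mathcal P\times\mathbb R\to\mathcal P$ that sends $(P,\ell)$ to the cubic Taylor polynomial of $(P\circ T-P)/\delta-\ell\mathcal D$. It extends continuously to $\delta=0$, where the quotient becomes $XP$.

At $\delta=0$ this map is onto. Indeed, an infinitesimal rotation acts invertibly on cubic forms, and its range on quadratic forms consists of the traceless ones, while the quadratic part of $\mathcal D$ is positive definite. For small $\delta$ we may therefore choose bounded $P$ and $\ell$ with
\[
\mathcal E+(P\circ T-P)/\delta=\ell\mathcal D+O(\|\uu\|^4).
\]
The function $W=W_0+\delta G+\delta^2P$ then satisfies
\begin{equation}\label{eq:final}
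W\circ T-W=\delta^2\left[\lambda\mathcal D-Z/K+O(\delta\|\uu\|^4)\right]
\end{equation}
for a real number $\lambda$.

For small $\delta$, $W$ has its unique minimum at $\p$, and its quadratic part $\widehat W$ is positive definite. The quadratic terms of \eqref{eq:final} read $\widehat W(J\uu)-\widehat W(\uu)=\delta^2\lambda\sum_iu_i^2$. So $\lambda$ has the sign of $\det J-1$, and $\lambda\leq0$ for $\mu\geq\mu^*$. For small $a_0$, the right side of \eqref{eq:final} is thus at most a negative multiple of $\|\uu\|^4$.

\emph{Supercriticality, in both cases.} By Thm.\ \ref{thm:local}, the eigenvalues at $\mu^*$ are $e^{\pm\ii\omega}$ with $0<\omega<\pi/2$. There is no strong resonance, so in a suitable coordinate $T$ has the normal form $\zeta\mapsto e^{\ii\omega}\zeta(1+\ell_1|\zeta|^2)+O(|\zeta|^4)$. Given the transversal crossing, the bifurcation is supercritical if $\operatorname{Re}\ell_1<0$ \cite[Sec.\ 4.7]{Kuznetsov}. The average of $W\circ T-W$ over the circle $|\zeta|=\rho$ is a positive constant times $\rho^4\operatorname{Re}\ell_1$, plus $O(\rho^5)$. We have bounded it above by a negative multiple of $\rho^4$, so $\operatorname{Re}\ell_1<0$.
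\end{proof}

\section{Conclusions}\label{sec:conc}
\subsection{Review}

Whether mutation stabilizes every game of a given size and strength is decided, up to an absolute constant, by the number $\Lambda$. A worst game in this sense consists of a rock-paper-scissors triple that beats all other types. When $n$ is large, most mutants in that game are of the losing types and do little to damp the cycle. This is why the stabilizing rate can approach $1/2$, although for three types local stability always holds above $(2-\sqrt3)/3\approx0.089$.

For three types, the observations of Ref.\ \cite{VR} on dominant types and on the existence of a single critical rate hold for every game. Supercriticality and global attraction hold for symmetric games and under weak selection, where global attraction includes the critical rate itself.

\subsection{Possibilities for future study}

We have not proved Thm.\ \ref{thm:global} for all cyclic three-type games. The averaging identities in its proof hold for every interior $\p$, but we control the remainder only for small $\delta$.

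We have also not determined the best constant in Thm.\ \ref{thm:main}. It would be of interest to know whether the game in part (b) is exactly the hardest to stabilize, since this would give $\mu_n(a)$ as the root of an explicit algebraic equation.

\end{document}
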